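# Does independence help? The communication complexity of approximate Nash equilibrium with independent private payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long uncoupled players need to reach an approximate Nash equilibrium when their payoff functions are drawn *independently* from commonly known distributions. We construct such distributions over $n$-player binary-action games for which reaching a Nash $\varepsilon$-equilibrium takes $2^{\Omega(\sqrt n/\log n)}$ bits of communication, for any fixed $\varepsilon<1/4$. A bound of $2^{n^{\Omega(1)}}$ holds for every $\varepsilon<1/2$, and $\varepsilon=1/2$ needs no communication. The bounds hold on average, and even for procedures that succeed with very small probability. They apply to every uncoupled dynamic, including Bayesian learning. We also show that, with independent payoffs, polynomial communication suffices when the games have polynomially many well-separated approximate equilibria.

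## 1. Introduction

A dynamic is *uncoupled* if each player starts out knowing his own payoff function and nobody else's (Hart and Mas-Colell, 2003). Such a dynamic is a communication protocol, so lower bounds on communication limit its speed (Conitzer and Sandholm, 2004). Hart and Mansour (2010) used this to prove that reaching a pure or an exact mixed Nash equilibrium takes time exponential in the number of players, while polynomial time suffices for a correlated equilibrium. They left approximate Nash equilibria open. Babichenko and Rubinstein (2017) settled that question with an exponential lower bound; see also Göös and Rubinstein (2018).

The bound of Babichenko and Rubinstein is for the worst case. In its hard games, large teams of players derive their payoffs from the same hidden data. The standard economic model of private information is different: the players' types are independent, so that a player's own payoffs tell him nothing about the others'. This is also the model in which Bayesian learning is known to lead to Nash equilibrium (Jordan, 1991; Kalai and Lehrer, 1993). With correlated types it leads in general only to correlated equilibrium (Nyarko, 1994).

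Hart and Mansour did study independent types, but their arguments do not extend to approximate equilibria. In their Bayesian theorem, the hard task is to establish that no pure equilibrium exists. In their theorem on mixed equilibria, the equilibrium itself takes exponentially many bits to write down. An approximate equilibrium always exists and has a short description. Can players with independent types always find one quickly?

We show that they cannot. For binary-action games with independently drawn payoffs in $[0,1]$, we prove:

1. reaching a Nash $\varepsilon$-equilibrium can require $2^{\Omega(\sqrt n/\log n)}$ bits, for every $\varepsilon<1/4$ (Sections 3–5);
2. it can require $2^{n^{\Omega(1)}}$ bits for every $\varepsilon<1/2$, so the guarantee of uniformly random play is the best constant attainable in polynomial time (Section 6); and
3. polynomial communication suffices if no game in the support has more than polynomially many well-separated approximate equilibria (Section 7).

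To our knowledge, (1) and (2) are the first superpolynomial lower bounds for reaching a constant-approximate equilibrium when all payoff functions are mutually independent. We do not obtain an exponent linear in $n$, and we do not know whether one holds.

By (3), a lower bound cannot come from hiding a single equilibrium. Our games have many equilibria, all hard to find. We first define a search problem in which each informed player holds a table of fair coin tosses. A path-following argument guarantees a solution, and each step of the path consults only one entry of each table. This last property lets a single binary-action player represent a table, with no copy of it given to anyone else.

The closest work on average-case hardness is that of Fleming et al. (2026), who prove that the class PPAD is hard on average relative to a random oracle. Our search problem is of that kind, and we claim no priority for hardness in the query model. The usual passage from queries to games, through a lifting theorem (Göös et al., 2017) and the reduction of Babichenko and Rubinstein, gives each of two inputs to a whole team of players. It therefore does not produce independent types.

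Several of our tools are borrowed. The search problem is modeled on that of Yamakawa and Zhandry (2024) and uses the list recovery theorem of Guruswami and Rudra (2008). Its hardness proof follows a counting scheme of Haitner et al. (2015), which Göös et al. (2025) brought to two-party communication. The pairing that guarantees a solution is a signed variant of the one Papadimitriou (1994) used for Chevalley's theorem. The passage from paths to equilibria adapts ideas of Hirsch et al. (1989), Babichenko (2016), Rubinstein (2016), and Chen et al. (2017). We prove what we need of these tools.

## 2. Preliminaries

### 2.1. Game-theoretic setting

There are $n$ players, each with actions $\{0,1\}$ and a payoff function $u_i:\{0,1\}^n\to[0,1]$. A mixed profile $p\in[0,1]^n$ lists the probabilities of action 1, and the players randomize independently. The *regret* of player $i$ at $p$ is $\max_b u_i(b,p^{-i})-u_i(p)$. The profile is a (Nash) *$\varepsilon$-equilibrium* if all regrets are at most $\varepsilon$. The profile $(1/2,\dots,1/2)$ is always a $1/2$-equilibrium.

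In a *guessing game*, each player $i$ has a *target* $f_i(a^{-i})\in\{0,1\}$. He receives 1 if his action equals his target and 0 otherwise. These are exactly the games in the support of Hart and Mansour's Bayesian prior.

**Lemma 1.** *In an $\varepsilon$-equilibrium of a guessing game, if $\Pr[f_i\ne b]\le\delta<1/2$, then $\Pr[a_i\ne b]\le\varepsilon/(1-2\delta)$.*

**Proof.** Switching to $b$ gains $\Pr[a_i\ne b]\,(1-2\Pr[f_i\ne b])$. □

### 2.2. Communication complexity background

In a deterministic protocol, bits are broadcast one at a time. The previous bits determine the speaker, and his bit depends on them and on his input. The inputs consistent with a partial transcript form a product set. Consequently, independent inputs remain independent given the partial transcript, and each bit changes the conditional distribution of the speaker's input only.

We use Hoeffding's inequality and one standard fact about mutual information. If $X_1,\dots,X_N$ are independent and $\Pi$ is a $T$-bit string, then

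$$\sum_e I(X_e;\Pi)\le I(X_1,\dots,X_N;\Pi)\le T. \tag{1}$$

All logarithms written $\log$ are binary.

### 2.3. Equilibrium procedures

An *independent prior* is a commonly known distribution over games under which $u_1,\dots,u_n$ are mutually independent. In a *$T$-bit procedure*, each player $i$ learns $u_i$, the players run a protocol of at most $T$ bits, and each then outputs a mixed action $p_i$. Messages and outputs may use private and public randomness, and $p_i$ may depend on $u_i$ as well as on the transcript. Computation is free and no incentive constraints are imposed. Success probabilities are taken over both the game and the randomness.

Playing the game for $k$ periods, with actions observed, is an $nk$-bit protocol.

## 3. Approximate equilibria with independent types

Our main result is the following.

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$ there is $c>0$ such that, for all large $n$, there is an independent prior over $n$-player guessing games under which every $T$-bit procedure outputs an $\varepsilon$-equilibrium with probability at most*

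$$(T+1)\,2^{-c\sqrt n/\log n}.$$

In particular, a procedure that always reaches an $\varepsilon$-equilibrium has expected communication $2^{\Omega(\sqrt n/\log n)}$: stop it at twice its expected length and apply Markov's inequality.

**Corollary 3.** *Let a game drawn from this prior be played repeatedly with observed actions, under any strategies that depend on the players' own payoffs and the history. With probability $1-2^{-\Omega(\sqrt n/\log n)}$, in none of the first $2^{c\sqrt n/(3\log n)}$ periods is the profile of mixed actions an $\varepsilon$-equilibrium. The same holds for the profile of Bayesian forecasts of the players' next actions given the public history.*

**Proof.** In period $k$, either profile is the output of an $nk$-bit procedure. Sum the bound of Theorem 2 over $k$. □

This covers Jordan's (1991) Bayesian learning process, whose forecasts do eventually approach the set of Nash equilibria.

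### 3.1. The split problem

Fix an integer $s\ge4$ and put

$$w=10s,\qquad r=100s\lceil\log s\rceil,\qquad D=rw,\qquad Q=(6/5)^s.$$

Choose a prime $q$ with $2D<q<4D$ and a generator $\gamma$ of $\mathbb F_q^*$.

There are $2r$ *holders* $t=(i,b)\in\{1,\dots,r\}\times\{0,1\}$, arranged in $r$ pairs. Give each holder a block $B_t$ of $w$ consecutive powers of $\gamma$, with the blocks disjoint. Let $Z$ be the set of polynomials $z\in\mathbb F_q[X]$ of degree at most $D$ whose coefficient $\chi(z)$ of $X^D$ is 0 or 1. Write $z_t\in\mathbb F_q^w$ for the list of values of $z$ on $B_t$.

Holder $t$ has a private *table* $\theta_t:\mathbb F_q^w\to\{0,1\}$. An *entry* is a pair $(t,x)$, and its value is $\theta_t(x)$. We say that $z\in Z$ is *split* if

$$\theta_{(i,0)}(z_{(i,0)})\ne\theta_{(i,1)}(z_{(i,1)})\qquad\text{for all }i=1,\dots,r.$$

The tables are *admissible* if $\theta_{(i,0)}(0)=1$ and $\theta_{(i,1)}(0)=0$ for all $i$. The zero polynomial is then split. In the *split problem*, the tables are admissible, all other entries are independent fair coins, and the task is to find a nonzero split polynomial.

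**Proposition 4.** *A deterministic $T$-bit protocol among the holders, whose output is a function of the transcript, solves the split problem with probability at most $(6T+2r+1)/Q$.*

The proof is in Section 4.

### 3.2. Reductions

A *reduction* assigns a guessing game to every admissible $\theta$. Adapting Hart and Mansour's terminology, we require two properties.

- *Constructibility*: each holder $t$ is a player whose payoff function depends only on $\theta_t$. The other players' payoff functions do not depend on $\theta$.
- *Reducibility*: a fixed rule, applied to the mixed actions of the other players in any $\varepsilon$-equilibrium, returns a nonzero split polynomial.

**Claim 5.** *A reduction with these properties yields an independent prior under which every $T$-bit procedure succeeds with probability at most $(6T+2r+1)/Q$.*

**Proof.** The tables are independent, so the payoff functions are too. Fix the randomness of the procedure. The messages and outputs of the non-holders are now functions of the transcript. The holders can therefore run the procedure on their own and apply the rule, and Proposition 4 gives the bound. □

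Section 5 constructs a reduction with $O(s^2\log^2s)$ players.

## 4. The communication complexity of the split problem

We show that a short protocol reveals much about only a few entries, and that few polynomials have most of their entries among these. The second fact is a case of the theorem of Guruswami and Rudra (2008). Appendix A proves it with our parameters.

**Lemma 6.** *Let $E$ be a set of at most $Q$ entries. At most $q^s$ polynomials $z\in Z$ satisfy $(t,z_t)\in E$ for $3r/2$ or more holders $t$.*

Fix a protocol, padded to exactly $T$ bits, with transcript $\Pi$. An entry becomes *exposed* at the first time its conditional probability of having value 1 lies outside $[1/4,3/4]$. It stays exposed thereafter. At time 0 the exposed entries are the $2r$ entries $(t,0)$.

**Lemma 7.** *The expected number of entries that are ever exposed is at most $6T+2r$.*

**Proof.** Let $X_e$ be the value of an entry $e$ that is a fair coin. Let $\Pi_e$ be the transcript cut at the moment $e$ becomes exposed, or all of $\Pi$ if it never does. The binary entropy of $1/4$ is less than $5/6$, so

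$$I(X_e;\Pi)\ge I(X_e;\Pi_e)\ge\tfrac16\Pr[e\text{ is ever exposed}].$$

Sum over $e$ and use (1). □

**Proof of Proposition 4.** The *count* of a nonzero $z\in Z$ is the number of holders $t$ for which $(t,z_t)$ is exposed. It starts at no more than $r$, because $z$ has at most $rw$ roots. Each bit raises it by at most one, because only the speaker's entries can become exposed.

Consider a partial transcript at which the count of $z$ is at most $3r/2$. At least $r/4$ pairs then contain an unexposed entry of $z$. The tables are conditionally independent, so the two values in such a pair differ with probability at most $3/4$, independently across pairs. Thus

$$\Pr[z\text{ is split}\mid\text{partial transcript}]\le\kappa:=(3/4)^{r/4}. \tag{2}$$

Let $A_z$ be the event that the count of $z$ reaches $3r/2$ and that, at the first such moment, at most $Q$ entries are exposed in total. Applying (2) at that moment gives

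$$\Pr[A_z\text{ occurs and }z\text{ is split}]\le\kappa\Pr[A_z].$$

In any run, at most $q^s$ of the events $A_z$ occur. Indeed, if any occurs, apply Lemma 6 to the set of exposed entries at the last time it has size at most $Q$. Hence $\sum_z\Pr[A_z]\le q^s$.

If the protocol succeeds, one of three things happens.

- More than $Q$ entries are exposed. By Lemma 7 this has probability at most $(6T+2r)/Q$.
- Some $A_z$ occurs with $z$ split. This has probability at most $q^s\kappa$.
- The output is nonzero and split, and its final count is below $3r/2$. By (2) this has probability at most $\kappa$.

Finally, $\kappa\le2^{-r/10}\le s^{-10s}$ and $q<4000s^2\lceil\log s\rceil\le s^9$. Therefore $(q^s+1)\kappa\le2s^{-s}\le1/Q$. □

## 5. The guessing game reduction

We build a graph whose paths end at split polynomials, then a map whose approximate fixed points lie at the ends of paths, and finally a game whose equilibria give approximate fixed points.

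### 5.1. The graph

The definitions here apply to all tables, admissible or not.

A vector $j\in\{0,1\}^r$ selects one holder from each pair. Let $J(j)=\{(i,j_i):i\le r\}$ and

$$W_j(X)=\prod_{t\in J(j)}\ \prod_{\beta\in B_t}(X-\beta).$$

This polynomial is monic of degree $D$. Put $z^j=z+W_j$ if $\chi(z)=0$, and $z^j=z-W_j$ if $\chi(z)=1$. The map $z\mapsto z^j$ is an involution of $Z$ that changes $\chi$ and preserves $z_t$ for every $t\in J(j)$.

The vertex set is $V=Z\times\{0,1\}^r\times\{0,1,2,3\}$. The *home* of a vertex $v=(z,j,h)$ is $z(v)=z$. A vertex $(z,j,0)$ is a *port*, and its *sign* is $(-1)^{\chi(z)+j_1+\dots+j_r}$. The vertices are partitioned into *wires*

$$(z,j,0),\ \dots,\ (z,j,3),\ (z^j,j,3),\ \dots,\ (z^j,j,0).$$

The two ports of a wire have opposite signs. The wire and its ports are *live* if $\theta_t(z_t)=1$ for all $t\in J(j)$. This condition is the same at $z$ and at $z^j$.

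The directed graph $G_\theta$ has two kinds of edges.

- Each live wire is a path, directed from its positive port to its negative port.
- Suppose $(z,j,0)$ is live and $z$ is not split. Then some pair has both values equal to 1 at $z$. Let $j'$ be $j$ with its bit flipped at the first such pair. Join $(z,j,0)$ and $(z,j',0)$ by an edge directed from the negative port to the positive one.

In the second rule, $(z,j',0)$ is also live, and the rule assigns it the same edge.

Let $o=(0,0,0)$. A *link* is a pair of vertices that is an edge of $G_\theta$ for some tables $\theta$. For $v=(z,j,h)$, let $N(v)$ be the set of all holders if $h\le2$, and $J(j)$ if $h=3$.

**Lemma 8.**

*(a) In $G_\theta$, all in-degrees and out-degrees are at most 1, and every cycle has at least 8 vertices.*

*(b) If $\theta$ is admissible, then $o$ has an outgoing edge and no incoming edge. Any other vertex with exactly one edge has a nonzero split home, which is also the home of its neighbor.*

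*(c) The directed paths of length at most 3 that start or end at $v$ are determined by the values $\theta_t(z(v)_t)$ for $t\in N(v)$.*

*(d) If $\{u,v\}$ is a link, then $z(u)_t=z(v)_t$ for all $t\in N(u)\cup N(v)$.*

**Proof.** (a) The degree bounds follow from the orientation rules, and every cycle contains a whole wire.

(b) The vertices with exactly one edge are the live ports with a split home. Exactly one port with home 0 is live, namely $o$, and it is positive.

(c) If $h=3$, these paths stay inside the wire of $v$, whose liveness is decided by the holders in $J(j)$. If $h\le2$, they use only wires that have a port with home $z(v)$, and edges between such ports. All of these are decided by the $2r$ values at $z(v)$.

(d) The homes differ only for the middle edge of a wire, where $N(u)=N(v)=J(j)$. □

The path that starts at $o$ must end, so the split problem always has a solution.

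### 5.2. The map

We define a map $F_\theta$ from the set $\Delta(V)$ of distributions on $V$ to itself. It moves a distribution forward when it is very close to an edge, backward when it is somewhat farther away, and to $o$ when it is far from all edges.

Write $\delta_v$ for the point mass at $v$, and $\langle x\rangle=\min(1,\max(0,x))$. Given $\mu\in\Delta(V)$, the *mass* of a pair of vertices is the sum of their probabilities. Let $m$ be the largest mass of an edge of $G_\theta$, or 0 if there are no edges. All ties are broken by fixed orders that do not depend on $\theta$.

If $m\le0.9$, put $F_\theta(\mu)=\delta_o$. Otherwise let $v_0\to v_1$ be the heaviest edge. Extend it in both directions to a sequence $(v_k)_{k\in\mathbb Z}$ by following $G_\theta$, repeating the last vertex if the path ends. Let $\pi:\mathbb R\to\Delta(V)$ interpolate linearly between the points $\pi(k)=\delta_{v_k}$. Put

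$$\alpha=\langle25(m-0.9)\rangle,\qquad \sigma=\big\langle\tfrac12+\mu(v_1)-\mu(v_0)\big\rangle-2+4\langle25(m-0.94)\rangle,$$

$$F_\theta(\mu)=\alpha\,\pi(\sigma)+(1-\alpha)\,\delta_o.$$

The *leader* of $\mu$ is its heaviest vertex. Any pair of mass greater than $2/3$ contains the leader. We call $\mu$ *active* if some link has mass greater than $0.9$.

**Lemma 9.**

*(a) If $\mu$ is not active, then $F_\theta(\mu)=\delta_o$ for all $\theta$. In every case, $F_\theta(\mu)$ depends on $\theta$ only through the values $\theta_t(z(v)_t)$ for $t\in N(v)$, where $v$ is the leader.*

*(b) If $\|\mu-\mu'\|_\infty\le\rho\le0.005$, then $\|F_\theta(\mu)-F_\theta(\mu')\|_1\le550\rho$.*

*(c) If $\theta$ is admissible and $\|F_\theta(\mu)-\mu\|_\infty\le0.005$, then the home of the leader of $\mu$ is nonzero and split.*

**Proof.** (a) The first statement is immediate. Every edge of mass greater than $0.9$ contains the leader. Since $\sigma\in[-2,3]$, only $v_{-2},\dots,v_3$ are used, and these are within three steps of the leader. Apply Lemma 8(c).

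(b) We have $|m-m'|\le2\rho$, so $|\alpha-\alpha'|\le50\rho$, where $\alpha=0$ when $m\le0.9$. This proves the claim if $m$ or $m'$ is at most $0.9$.

Otherwise, both heaviest edges have mass greater than $0.89$ under both distributions. If they are the same edge, the first terms of $\sigma$ and $\sigma'$ differ by at most $2\rho$. If not, they are consecutive edges with a common vertex $v$. Under both distributions, their other endpoints have probability below $0.11$ and $v$ has probability above $0.78$. The two sequences then agree up to a shift of the index, and in each the first term of $\sigma$ is exactly the index of $v$.

After aligning the indices, $|\sigma-\sigma'|\le202\rho$ in both cases. As $\pi$ is 2-Lipschitz in $\|\cdot\|_1$, the distance is at most $2\cdot202\rho+2\cdot50\rho\le550\rho$.

(c) Let $\nu=F_\theta(\mu)$. Suppose first that $\nu$ is supported on a single edge of $G_\theta$. Then $m\ge0.99$, so $\alpha=1$ and $\sigma\in[2,3]$. Thus $\nu$ is supported on $\{v_2,v_3\}$, yet it gives mass at least $0.98$ to $\{v_0,v_1\}$. By Lemma 8(a), these sets can meet only if $v_1$ has no outgoing edge. Also $v_1\ne o$, since $v_1$ has an incoming edge.

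Suppose now that $\nu$ is not supported on a single edge. Then $0<\alpha<1$, so $\sigma\in[-2,-1]$. Thus $\nu$ is supported on $\{v_{-2},v_{-1},o\}$, yet it gives mass greater than $0.89$ to $\{v_0,v_1\}$. These sets can meet only if $v_0$ has no incoming edge. Also $v_0\ne o$, since otherwise $\nu=\delta_o$.

In both cases, the edge $\{v_0,v_1\}$ contains a vertex other than $o$ that has exactly one edge. It also contains the leader, so Lemma 8(b) applies. □

### 5.3. The game

For later use we allow any $\varepsilon\in(0,1/2)$ until the proof of Theorem 2. Fix $\varepsilon'\in(\varepsilon,1/2)$, with $\varepsilon'<1/4$ if $\varepsilon<1/4$. Define $\tau>0$ by $\varepsilon/(1-8\tau)=\varepsilon'$. By Lemma 1, in any $\varepsilon$-equilibrium,

$$\Pr[f_i\ne b]\le4\tau\quad\Longrightarrow\quad\Pr[a_i\ne b]\le\varepsilon'. \tag{3}$$

Put $\eta=10^{-6}$ and $M=1/\eta$. A *committee* is an odd number of players with a common target, and its *vote* is their majority action. Fix an odd constant $L$ such that the majority of $L$ independent bits, each wrong with probability at most $\varepsilon'$, is wrong with probability at most $\min(\eta,\tau)$.

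Let $d=\lceil2\eta^{-2}\ln(2|V|^2/\tau)\rceil$. By Hoeffding's inequality, an average of $d$ independent variables in $[-1,1]$ is farther than $\eta$ from its mean with probability at most $\tau/|V|^2$. In particular, a random choice shows that there are vectors $c_v\in\{-1,1\}^d$, for $v\in V$, with

$$|c_u\cdot c_v|\le\eta d\qquad\text{for all }u\ne v. \tag{4}$$

There are four kinds of players.

**Board players.** For each $k\le d$ and $l\le M$ there is a board committee $(k,l)$ of size $L$. Its target is the vote of the writer committee $(k,l)$, defined below.

The board displays a distribution $\mu$, as follows. Let $y_k$ be the fraction of the board committees $(k,1),\dots,(k,M)$ that vote 1, and put

$$\lambda_v=\frac1d\sum_{k=1}^d c_{v,k}(2y_k-1),\qquad \mu=\operatorname{Proj}(\lambda).$$

Here $\operatorname{Proj}(\lambda)_v=\max(\lambda_v-x,0)$, where $x$ is the unique number that makes these sum to 1. The map $\operatorname{Proj}$ is the identity on $\Delta(V)$. It is 2-Lipschitz in $\|\cdot\|_\infty$, because $x$ is 1-Lipschitz.

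**Holders.** The target of holder $t$ is $\theta_t(z_t)$, where $z$ is the home of the leader of $\mu$.

**Relays.** For each holder $t$ there is a relay committee whose target is the action of $t$. Its size $L'$ is chosen below. Denote its vote by $\beta_t$. We regard $\beta=(\beta_t)_t$ as a collection of constant tables.

**Writers.** For each $k\le d$ and $l\le M$ there is a writer committee $(k,l)$ of size $L$. Let $g_k$ be the probability that $F_\beta(\mu)$ gives to $\{v:c_{v,k}=1\}$. The committee's target is 1 if and only if $g_k\ge l/M$.

No player's target depends on his own action, so this is a guessing game. The table $\theta_t$ enters only the payoff of holder $t$, so constructibility holds.

Fix admissible tables and an $\varepsilon$-equilibrium. Put $\bar\mu=\operatorname{Proj}(\mathbb E\lambda)$, which is a function of the board players' mixed actions alone. Let $\mathcal E$ be the event $\|\mu-\bar\mu\|_\infty\le2\eta$. The $y_k$ are independent, so the choice of $d$ and a union bound over $v$ give

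$$\Pr[\mathcal E]\ge1-\tau/|V|. \tag{5}$$

At a realized profile, call holder $t$ *needed* if $\mu$ is active and $t\in N(v)$, where $v$ is the leader of $\mu$.

**Claim 10.** *There are a set $H^*$ of holders and bits $(b_t)_{t\in H^*}$ such that, on $\mathcal E$, every needed holder is in $H^*$ and every $t\in H^*$ has target $b_t$. Each $t\in H^*$ plays $b_t$ with probability at least $1-\varepsilon'$.*

**Proof.** If no distribution within $2\eta$ of $\bar\mu$ is active, take $H^*=\emptyset$. Otherwise some link $\{u,v\}$ has mass greater than $0.89$ under all these distributions, and so contains all their leaders. Take $H^*=N(u)\cup N(v)$ and $b_t=\theta_t(z(u)_t)$, and apply Lemma 8(d). The last statement follows from (3) and (5). □

Let $\mathcal C$ be the event that $\mathcal E$ occurs and $\beta_t=b_t$ for every needed holder $t$.

**Claim 11.** *If $\Pr[\mathcal C]\ge1-4\tau$, then the home of the leader of $\bar\mu$ is nonzero and split.*

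**Proof.** Let $\bar\nu=F_\theta(\bar\mu)$ and $\bar g_k=\bar\nu\{v:c_{v,k}=1\}$. On $\mathcal C$, Lemma 9(a) gives $F_\beta(\mu)=F_\theta(\mu)$. Lemma 9(b) then gives $|g_k-\bar g_k|\le1100\eta$ for every $k$.

Suppose that $|l/M-\bar g_k|>1100\eta$. On $\mathcal C$, the target of writer committee $(k,l)$ is the indicator of $\bar g_k\ge l/M$. By (3) and the choice of $L$, its vote equals this indicator with probability at least $1-\tau$. For the same reasons, the vote of board committee $(k,l)$ then equals it with probability at least $1-\eta$. Averaging over all $l$,

$$|\mathbb Ey_k-\bar g_k|\le1100\eta+1/M+\eta=1102\eta.$$

Since $2\bar g_k-1=\sum_u\bar\nu(u)c_{u,k}$, it follows from (4) that

$$|\mathbb E\lambda_v-\bar\nu(v)|\le2204\eta+\eta\qquad\text{for all }v.$$

Applying $\operatorname{Proj}$ gives $\|\bar\mu-\bar\nu\|_\infty\le4410\eta<0.005$. Now use Lemma 9(c). □

**Proof of Theorem 2.** Here $\varepsilon<\varepsilon'<1/4$. Let $t\in H^*$. By Claim 10 and Lemma 1, each relay of $t$ fails to play $b_t$ with probability at most $\varepsilon/(1-2\varepsilon')<2\varepsilon<1/2$. The relays randomize independently. Hence a committee size $L'=O(\log r)$, depending only on $r$ and $\varepsilon$, ensures that $\Pr[\beta_t\ne b_t]\le\tau/(2r)$.

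Together with (5), this gives $\Pr[\mathcal C]\ge1-2\tau$. By Claim 11, reducibility holds, with the rule that returns the home of the leader of $\bar\mu$.

The number of players is

$$2dML+2r(1+L')=O(\log|V|+r\log r)=O(s^2\log^2s),$$

with constants depending only on $\varepsilon$. Given a large $n$, we can therefore take $s=\Theta(\sqrt n/\log n)$ and fill the remaining places with players whose target is constant. By Claim 5, the success probability is at most $(6T+2r+1)(5/6)^s$. For large $s$ this is at most $(T+1)2^{-s/5}$. □

## 6. Larger approximation errors

When $\varepsilon\ge1/4$, the bias in one holder's action may be too weak to move his relays. Independence rules out giving his table to several players. We instead let each relay listen to several holders at once.

**Theorem 12.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for all large $n$, there is an independent prior over $n$-player guessing games under which every $T$-bit procedure outputs an $\varepsilon$-equilibrium with probability at most $(T+1)2^{-n^c}$.*

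**Proof.** Take $R=\lceil L/\tau\rceil$ copies of the holders, board players and writers of Section 5.3, with independent tables.

Replace the relays as follows. For every set $S$ of $L$ holders, from any of the copies, and every $x\in\{0,1\}^S$, there is a committee $(S,x)$ of size $L'$. Its target is 1 if and only if a majority of the holders $t\in S$ play $x_t$. Let $\beta$ be the first assignment of bits to all holders such that committee $(S,\beta|_S)$ votes 1 for every set $S$ of $L$ needed holders. If there is none, put $\beta=0$. The writers of each copy use their own part of $\beta$.

This is again a guessing game with an independent prior. Fix an $\varepsilon$-equilibrium. The proofs of (5) and of Claims 10 and 11 did not use how $\beta$ is produced, so they apply to each copy. Let $H^*$ now be the union of the sets given by Claim 10.

If $S\subseteq H^*$, then a majority of $S$ plays according to $b$ with probability at least $1-\tau$. By (3), each member of committee $(S,b|_S)$ plays 1, and each member of committee $(S,1-b|_S)$ plays 0, with probability at least $1-\varepsilon'$. There are $O(r^L)$ committees. With a suitable $L'=O(\log r)$, all the committees just named therefore vote in this way with probability at least $1-\tau$.

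For large $s$ we have $R\le|V|$. By (5), the events $\mathcal E$ of all the copies then occur together with probability at least $1-\tau$.

Suppose that both of these things happen. Any assignment extending $b$ passes the test that defines $\beta$, so $\beta$ passes it too. If $\beta$ differed from $b$ on a set $S$ of $L$ needed holders, committee $(S,\beta|_S)$ would vote 0. Hence $\beta$ errs on fewer than $L$ needed holders, and $\mathcal C$ fails in fewer than $L$ copies.

Averaging over the copies, some copy has $\Pr[\mathcal C]\ge1-2\tau-L/R\ge1-3\tau$. By Claim 11, its board yields a solution of its split problem.

For any one copy, fix the other copies' tables and argue as in Claim 5. A union bound over the copies shows that the success probability is at most $R(6T+2r+1)/Q$. The number of players is bounded by a polynomial in $s$ whose degree depends only on $\varepsilon$, so we can take $s=n^{\Omega(1)}$. □

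## 7. Upper bounds

The support of an independent prior is a product family $U_1\times\dots\times U_n$, where $U_i$ is a set of payoff functions of player $i$. We show that such a family can be hard only if some of its games have many approximate equilibria.

The argument adapts the protocols of Yannakakis (1991) and Karchmer et al. (1994) for problems with few witnesses. Rosen et al. (2017) found a similar obstacle to basing the hardness of PPAD on one-way functions.

Call a set of mixed profiles *$\delta$-separated* if any two of them are at $\ell_1$-distance greater than $\delta$.

**Theorem 13.** *Let $0<\varepsilon\le1$ and $\delta>0$. Suppose that no game in a product family of binary-action games has a $\delta$-separated set of $K+1$ $\varepsilon$-equilibria. Then a deterministic procedure reaches an $(\varepsilon+4\delta)$-equilibrium in every game of the family, using $O(K^3n^3\log^2(2n/\varepsilon))$ bits.*

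The dependence on $\varepsilon$ is logarithmic, so it is enough for the hypothesis to hold with $\varepsilon$ exponentially small in $n$.

**Proof.** Regret is 2-Lipschitz in $\ell_1$. By rounding an exact equilibrium, every game has an $\varepsilon$-equilibrium in the grid $\Lambda$ of profiles whose coordinates are multiples of $1/\lceil2n/\varepsilon\rceil$.

The procedure has phases $k=K,K-1,\dots,1$. Let $U'_1\times\dots\times U'_n$ be the set of games consistent with the transcript at the start of phase $k$. We maintain the invariant that none of them has a $\delta$-separated set of $k+1$ $\varepsilon$-equilibria in $\Lambda$.

A *candidate* is a $\delta$-separated $k$-element set $x\subseteq\Lambda$. Let $U'_i(x)$ consist of those payoff functions in $U'_i$ for which player $i$ has regret at most $\varepsilon$ throughout $x$. The candidate is *true* if $u_i\in U'_i(x)$ for all $i$.

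Two candidates $x,y$ are *compatible* if $U'_i(x)\cap U'_i(y)\ne\emptyset$ for all $i$. In that case, by the product structure, all profiles in $x\cup y$ are $\varepsilon$-equilibria of one consistent game. The invariant then implies that each profile in either candidate is within $\delta$ of a profile in the other.

The players keep a public list $\mathcal L$, which initially contains all candidates. In each round, every player $i$ says whether there is an $x\in\mathcal L$ such that $u_i\in U'_i(x)$ and $U'_i(x)$ is disjoint from $U'_i(y)$ for at least $|\mathcal L|/(2n)$ candidates $y\in\mathcal L$. The first player who has such an $x$ announces it, and those $y$ are deleted. No true candidate is ever deleted.

When nobody has such an $x$, every true candidate is compatible with more than half of $\mathcal L$. The players take the first candidate in $\mathcal L$ that is compatible with more than half of $\mathcal L$, if there is one. They test, with one bit each, whether its first profile is an $(\varepsilon+4\delta)$-equilibrium, and stop if it is.

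If a true candidate exists, then some candidate is selected, and the two are compatible with a common member of $\mathcal L$. The tested profile is then within $2\delta$ of an $\varepsilon$-equilibrium, so it passes. Thus the phase can fail only if there is no true candidate, which gives the invariant for the next phase. Phase 1 cannot fail.

Each phase has $O(nK\log|\Lambda|)$ rounds of $O(K\log|\Lambda|)$ bits, and $\log|\Lambda|=O(n\log(2n/\varepsilon))$. □

## 8. Extensions

### 8.1. Full support

Most players in our construction have a commonly known payoff function. This can be removed. Independently for each player, with probability $2^{-n}$ replace his target function by a uniformly random one. The prior is still independent, and every guessing game now has positive probability. Success probabilities change by at most $n2^{-n}$, so Theorems 2 and 12 continue to hold with a smaller $c$.

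### 8.2. Open questions

With correlated types the communication complexity is $2^{\Theta(n)}$. With independent types, our results leave it between $2^{\Omega(\sqrt n/\log n)}$ and $2^{O(n)}$. Does every independent prior admit a procedure with $2^{o(n)}$ expected communication?

The bound of Babichenko and Rubinstein holds even when a small constant fraction of the players need not best-reply. Ours does not, since the holders are a vanishing fraction of the players. It is open whether independent types allow all but a small fraction of the players to reach approximate best replies in polynomial time.

## Appendix A. List recovery

The following is the argument of Guruswami and Rudra (2008).

**Proof of Lemma 6.** Regard the second component of an entry $(t,x)$ as a function on $B_t$. For each $(t,x)\in E$ and each of the $w-s+1$ runs $\beta,\gamma\beta,\dots,\gamma^{s-1}\beta$ in $B_t$, form the point

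$$\big(\beta,\,x(\beta),\,x(\gamma\beta),\dots,x(\gamma^{s-1}\beta)\big)\in\mathbb F_q^{s+1}.$$

There are at most $Qw$ such points.

We seek a nonzero polynomial $\Phi(X,Y_1,\dots,Y_s)$ that vanishes with multiplicity at least $4s$ at each point, has degree at most $D$ in $X$, and has total degree at most $5s$ in the $Y$'s. Each point imposes $\binom{5s}{s+1}<4\binom{5s}{s}$ homogeneous linear conditions. The number of coefficients is

$$(D+1)\binom{6s}{s}\ge(D+1)\,Q\binom{5s}{s}>4Qw\binom{5s}{s},$$

so $\Phi$ exists.

Suppose that $(t,z_t)\in E$ for at least $3r/2$ holders. The polynomial

$$\Phi\big(X,z(X),z(\gamma X),\dots,z(\gamma^{s-1}X)\big)$$

has degree at most $(5s+1)D$. It has at least $(3r/2)(w-s+1)\ge1.35D$ distinct roots, each of multiplicity at least $4s$. Since $5.4s>5s+1$, it is identically zero.

Let $\xi$ be a root of $X^{q-1}-\gamma$ in an extension of $\mathbb F_q$. Then $\xi^q=\gamma\xi$, so $\xi$ has $q-1$ distinct conjugates, and its degree over $\mathbb F_q$ is $q-1>D$. It follows that $\Phi(\xi,Y_1,\dots,Y_s)$ is nonzero, and that $z$ is determined by $z(\xi)$. Also $z(\gamma^k\xi)=z(\xi)^{q^k}$. Therefore $z(\xi)$ is a root of

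$$\Phi\big(\xi,Y,Y^q,\dots,Y^{q^{s-1}}\big).$$

Because $5s<q$, distinct monomials in the $Y$'s become distinct powers of $Y$. This polynomial is therefore nonzero, and its degree is at most $5sq^{s-1}<q^s$. □
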